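# Minimax Rates for the Noise Index in Ultrahigh Dimensional Stochastic Frontier Models With Small Noise and Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a multiple-index stochastic frontier model with a fixed noise level, Lin et al. (2023) estimate the index that drives the noise variance at the root-$n$ rate. We study how far this can be extended when the noise level $\sigma$ is small. Let the frontier link have $r\ge2$ bounded derivatives, and put $\rho=n^{-r/(r+1)}$ and $N=n\sigma^4\log(2+\rho/\sigma)/(\sigma+\rho)^3$. For $p$ independent standard normal covariates, we prove the minimax lower bound $\min[1,\{s\log(ep/s)/N\}^{1/2}]$ for an $s$-sparse noise index, where $2\le s\le p/4$. Suppose also that the frontier and noise links are monotone and not flat, and that their indices are not nearly parallel. Then the bound is attained up to a power of $\log n$ for $\sigma\le n^{-1/3}$. If $\sigma$ is polynomially smaller than $\rho$, it is attained up to a constant, logarithm included, for the direction of the part of the noise index orthogonal to the frontier index. In fixed dimension, this direction becomes estimable at $\sigma\asymp n^{-(4r+1)/(4r+4)}(\log n)^{-1/4}$. This level is far above the threshold $1/n$ for a known frontier, and far below the accuracy $\rho$ with which the frontier can be estimated.

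*Key words and phrases:* Heteroscedasticity, Minimax lower bound, Nonregular models, Stochastic frontier, Structured multiple-index models, Variable selection.

## 1. Introduction

Production data are often used to learn which factors make output uncertain, as well as which factors make it large. In the stochastic frontier model of Aigner et al. (1977), uncertainty is the variance of a normal noise, which is observed together with a one-sided inefficiency. Hadri (1999) and Kumbhakar et al. (2007) let this variance depend on covariates. For ultrahigh dimensional covariates, Lin et al. (2023) proposed the model

$$Y=f_1(X^\top\beta_1)-f_2(X^\top\beta_2)|Z|+\sigma f_3(X^\top\beta_3)\varepsilon, \tag{1.1}$$

where $Z$ and $\varepsilon$ are standard normal, the links $f_j$ are unknown, and the $\beta_j$ are $s$-sparse unit vectors in $\mathbb R^p$. We have separated the noise level $\sigma\in(0,1]$ from $f_3$. Their Theorems 1–4 give selection consistency, root-$n$ normality and semiparametric efficiency for all three indices. The links, and hence the noise level, are fixed in that theory.

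The noise index $\beta_3$ is unidentified at $\sigma=0$, so these conclusions must fail as the noise decreases. There are two natural guesses for where consistent estimation ends.

- About $n\sigma$ observations lie above the frontier, and the Fisher information for $\beta_3$ has the same order. This suggests the threshold $\sigma\asymp1/n$.
- Even without noise, an $r$-smooth frontier can be estimated only at the rate $\rho=n^{-r/(r+1)}$ (Hall and Van Keilegom, 2009; Jirak et al., 2014). Below that level, residuals do not show which observations lie above the frontier. This suggests $\sigma\asymp\rho$.

We show that neither guess is right. Define

$$N=\frac{n\sigma^4\log(2+\rho/\sigma)}{(\sigma+\rho)^3},\qquad k=s\log\frac{ep}{s},\qquad \delta_n=\min\Big\{1,\sqrt{k/N}\Big\}. \tag{1.2}$$

For standard normal covariates, $\delta_n$ is a minimax lower bound for $\beta_3$, even if $f_1$ is the only other unknown. Under Conditions (C1)–(C4) below, which include monotonicity of $f_1$ and $f_3$, it is attained up to logarithms for $\sigma\le n^{-1/3}$. When $\sigma$ is polynomially below $\rho$, it is attained up to a constant for the normalised part of $\beta_3$ orthogonal to $\beta_1$. Thus $N$ is the effective sample size for the noise index in these ranges. Its logarithm comes from pairs of observations that lie near the frontier and have nearly equal frontier indices.

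The closest earlier work is of two kinds. In regression without a one-sided error, Zhu et al. (2013) estimated a variance index. Wang et al. (2008), Shen et al. (2020) and Kotekal and Kundu (2023) determined how an unknown mean limits the estimation or testing of a variance function. In (1.1), small noise is hidden by an inefficiency of order one, and is seen mainly through its blurring of the edge of the error density. For frontiers, Hall and Simar (2002) studied boundary estimation under small noise, and Reiß and Selk (2017) estimated linear functionals of a noiseless boundary. We know of no earlier minimax rate for the determinants of a vanishing noise.

Several of our tools are borrowed. Minimal envelopes and counts of points beyond a preliminary boundary are used in Korostelev and Tsybakov (1993) and Reiß and Selk (2017). Close pairs of design points are used in Shen et al. (2020). Recovering an index from a Gaussian covariance goes back to Brillinger (1982). Bounding mutual information by Fisher information follows Efroimovich (1979) and Aras et al. (2019). The new ingredients are the second-order information bound in Proposition 1 and the multiscale statistic that matches it.

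Section 2 describes the estimators. Section 3 states the lower and upper bounds, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Estimation procedure

We observe $n$ independent copies of $(X,Y)$. Fix an integer $r\ge2$ and a constant $L\ge3$, and let $s,p,\sigma$ vary with $n$. Write $\Pi_b=I-bb^\top$ for a unit vector $b$. Let $\mathcal P_\sigma$ be the class of models (1.1) satisfying the following conditions.

**(C1)** $X\sim N(0,I_p)$, and $X,Z,\varepsilon$ are independent. Each $\beta_j$ is a unit vector with at most $s$ nonzero entries, where $2\le s\le p/4$.

**(C2)** $f_1$ has $r$ continuous derivatives, each bounded by $L$. Also $|f_1(0)|\le L$ and $|f_1'|\ge1/L$.

**(C3)** $f_2$ and $f_3$ are $L$-Lipschitz with values in $[1/L,L]$. The link $f_3$ is nondecreasing, with $f_3'\ge1/L$ almost everywhere on $[-1,1]$.

**(C4)** $\|\Pi_{\beta_1}\beta_3\|\ge1/L$.

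Let $\gamma=\Pi_{\beta_1}\beta_3/\|\Pi_{\beta_1}\beta_3\|$. This is the direction in which the noise grows when the frontier is held fixed. It equals $\beta_3$ when the frontier and the noise depend on different covariates.

Put $\ell=\log n$, $\tau=\sigma+\rho$, $T=\tau\ell^4$ and $h=1/\lceil n^{1/(r+1)}\rceil$. Then $h^r\asymp\rho$ and $1/2\le nh\rho\le1$. Let $\varphi_v$ be the $N(0,v^2)$ density and $\varphi=\varphi_1$. For $x\in\mathbb R^p$, let $\|x\|_*=\max_{|S|\le4s}\|x_S\|$. Let $\mathcal S(x)$ be a $2s$-sparse vector nearest to $x$ in $\|\cdot\|_*$, rescaled to unit length.

We split the sample into seven folds of size $\lfloor n/7\rfloor$, and every use of data in a procedure takes a new fold. The procedures use $r,L,s$ and $\sigma$. An index estimator that is undefined is set to a fixed unit vector.

### 2.1 Initial estimators

Let $[u]$ denote $u$ truncated to $[-\ell,\ell]$. In the supremum norm on that interval, take a minimal $\tau$-net $\mathcal F_1$ of the functions allowed for $f_1$, and a minimal $n^{-1/3}$-net $\mathcal F_2$ of those allowed for $f_2$. Let $\mathcal M_j$ consist of the maps $x\mapsto f([x^\top b])$, where $f\in\mathcal F_j$ and $b$ belongs to a minimal $n^{-2}$-net of the $s$-sparse unit vectors.

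**Step I.** Minimise $\sum_i m(X_i)$ over $m\in\mathcal M_1$, subject to $Y_i\le m(X_i)+(L+2)\tau\ell$ for all $i$. Let $b_0$ be the index of the minimiser.

**Step II.** This step takes a unit vector $b$ and a tolerance $H$. Divide $[-2,2]$ into bins of length $h$, and each bin into $2r$ equal cells. On each bin, let $\hat f$ be a polynomial of degree less than $r$ such that every cell contains some $X_i^\top b$ and

$$\Big|\max_{i:\,X_i^\top b\in\text{cell}}\{Y_i-\hat f(X_i^\top b)\}\Big|\le H. \tag{2.3}$$

Set $\hat f=0$ where no such polynomial exists. We first run this step with $b=b_0$ and $H=\tau\ell^3$.

**Step III.** Among observations with $|X_i^\top b_0|\le2$, regress the truncated responses $[\sqrt{\pi/2}\{\hat f(X_i^\top b_0)-Y_i\}]$ on $\mathcal M_2$ by least squares. The result $\hat F_2$ estimates $F_2(x)=f_2(x^\top\beta_2)$.

### 2.2 Edge statistics and a one-step update

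A *test function* $\Psi(u,y)$ vanishes for $|u|>1$, is smooth and compactly supported in $y$, and satisfies $\int\Psi(u,y)\,dy=0$. Given the current index $b$ and link $\hat f$, put

$$U=X^\top b,\qquad R=Y-\hat f(U),\qquad \xi=\sqrt{\pi/2}\,\hat F_2(X)\,\partial_y\Psi(U,R). \tag{2.4}$$

Let $\hat G(\Psi)$ be the average of $\xi\,\Pi_bX$ over a fold.

For $j=1,2$, fix a smooth $K_j$ supported in $[-1,1]$, with $\int K_j=0$ and $K_j(z)=z^j$ for $|z|\le1/2$. Put $\Psi_j(u,y)=1\{|u|\le1\}T^jK_j(y/T)$.

**Step IV.** Compute $\hat G(\Psi_1)$ with $b=b_0$, and let

$$\hat\kappa=\varphi(1)\{\hat f(1)-\hat f(-1)\}+\int_{-1}^1u\hat f(u)\varphi(u)\,du.$$

Let $b_1$ be an $s$-sparse unit vector nearest to $b_0+\hat G(\Psi_1)/\hat\kappa$ in $\|\cdot\|_*$. From now on, $b=b_1$.

### 2.3 Estimation of the noise index

Let $\tilde\gamma$ be $\Pi_b\mathcal S\{\hat G(\Psi_2)\}$ rescaled to unit length, and put $V=X^\top\tilde\gamma$. Fix a smooth probability density $w_1$ supported in $[-1/2,1/2]$. Let $w_2(v)=w_1(v)-w_1(v/D)/D$, where $D=L^5\|w_1\|_\infty$. With $\xi$ computed from $\Psi_2$, let $(\hat a_1,\hat a_2)$ be the average of

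$$-\frac{\xi}{\varphi(U)\varphi(V)}\big(w_1'(U)w_2(V),\ w_1(U)w_2'(V)\big). \tag{2.5}$$

The estimator $\hat\beta_3$ is $\hat a_1b+\hat a_2\tilde\gamma$ rescaled to unit length.

### 2.4 Multiscale pairing

This procedure is an alternative to Section 2.3 when $\sigma\le\rho n^{-\iota}$ for a fixed $\iota>0$. Run Step II again with $b=b_1$ and $H=M\rho$, where $M$ is a large constant, and use the new $\hat f$ in (2.4). With $C_0$ from Lemma 2, put

$$M_1=4C_0M,\qquad \mu=M_1\rho/h,\qquad d_-=\rho n^{-\iota/2},\qquad d_+=\rho n^{-\iota/4}.$$

In a further fold, call observation $j$ an *anchor* if $|U_j|\le2$ and $|R_j|\le M_1\rho$. Let $d_j(u)=\mu|u-U_j|$, and define

$$\Psi_3(u,y)=-\sum_{j\text{ anchor}}1\{|u|\le1,\ d_-\le d_j(u)\le d_+\}\,K_1\Big(\frac{y-R_j}{d_j(u)}\Big). \tag{2.6}$$

The estimator is $\hat\gamma=\mathcal S\{\hat G(\Psi_3)\}$.

Each anchor serves as a guess of the local height of the frontier. The few anchors that lie unusually close to the frontier supply the signal, and we need not know which ones they are.

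## 3. Asymptotic properties

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $r$, $L$ and the fixed auxiliary functions.

We first construct a prior for the frontier. Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and positive exactly on $(-1,1)$. Let

$$f_1(u)=u+a\sum_{m\in\mathbb Z}\{\theta_m+\vartheta_m(u/h-m)\}\chi(u/h-m),\qquad a=c_0\rho. \tag{3.7}$$

The pairs $(\theta_m,\vartheta_m)$ are independent, with density proportional to $(1-\theta^2-\vartheta^2)_+^4$. For a small $c_0\le1/4$ depending only on $r$, the perturbation and its first $r$ derivatives are bounded by $1/2$. Hence (C2) holds for every draw.

**Proposition 1.** *Let $Y_i=f_1(U_i)-|Z_i|+\sqrt{v_i}\,\varepsilon_i$ for $i\le n$, where $v_i\in[\sigma^2,9\sigma^2]$ are fixed, all $U_i,Z_i,\varepsilon_i$ are independent standard normal, and $f_1$ is drawn independently from (3.7). Let $Q$ be the density of $(Y_1,\dots,Y_n)$ given $(U_1,\dots,U_n)$. Then, for every $i$,*

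$$E\int\frac{(\partial^2Q/\partial y_i^2)^2}{Q}\,dy\le C\,\frac{\log(2+\rho/\sigma)}{(\sigma+\rho)^3}.$$

**Remark 1.** By the heat equation, the left side is four times the Fisher information for $v_i$. The slopes $\vartheta_m$ are important in the proof. If only local levels were random, the constraints from the other observations would put a jump in the posterior density of $f_1(U_i)$. A random slope spreads the jump caused by observation $j$ over a width proportional to $|U_j-U_i|$. Averaging the reciprocal of this width gives the logarithm.

**Theorem 1.** *There is $c>0$ such that, for all $n\ge2$, $0<\sigma\le1$ and $2\le s\le p/4$, the following hold.*

*(a) Every estimator $\hat b$ satisfies $\sup_{P\in\mathcal P_\sigma}P(\|\hat b-\beta_3\|\ge c\delta_n)\ge1/4$. The same is true with $\gamma$ in place of $\beta_3$.*

*(b) Every estimator of the support of $\beta_3$ has worst-case error probability at least $1/4$ over the models in $\mathcal P_\sigma$ whose nonzero entries of $\beta_3$ are all at least $c\delta_n/\sqrt s$.*

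*Both statements hold in the submodel with $\beta_1=e_1$, $f_2\equiv1$, $f_3=2+\tanh$ and $\beta_3\perp\beta_1$.*

**Remark 2.** Suppose that $f_1$ is also known in this submodel. The event $\{Y>f_1(X_1)\}$ has conditional probability $\pi^{-1}\arctan\{\sigma f_3(X^\top\beta_3)\}$. By Gaussian integration by parts, $E[X1\{Y>f_1(X_1)\}]$ is a multiple of $\beta_3$ of length at least $c\sigma$. The Bernstein argument in Lemma 3 then gives the rate $\{k/(n\sigma)\}^{1/2}$ for $k\le n\sigma$.

First-order efficiency theory predicts no loss from not knowing $f_1$. Indeed, at $\beta_3=e_2$ the score for $\beta_{3j}$, $j\ge3$, is $X_j$ times a function of $(X_1,X_2,Y)$, and so is orthogonal to every score for $f_1$. Theorem 1 shows that the effective sample size nevertheless shrinks by at least the factor $(\sigma/\rho)^3\log(\rho/\sigma)$ when $\sigma\ll\rho$.

The next two theorems show that the lower bound is sharp.

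**Theorem 2.** *There is $C$ such that, if $\sigma\le n^{-1/3}$, then*

$$\sup_{P\in\mathcal P_\sigma}P\{\|\hat\beta_3-\beta_3\|>(\log n)^C\delta_n\}\to0.$$

**Theorem 3.** *For every $\iota,\eta>0$ there are $M$ and $C$, depending on $r,L,\iota,\eta$, such that, if $\sigma\le\rho n^{-\iota}$, then*

$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_\sigma}P(\|\hat\gamma-\gamma\|>C\delta_n)\le\eta.$$

Neither theorem restricts $s$ and $p$ beyond (C1). For $\sigma\le\rho n^{-\iota}$, Theorems 1 and 3 imply that $\gamma$ can be estimated consistently, uniformly over $\mathcal P_\sigma$, if and only if

$$\frac{n\sigma^4\log n}{\rho^3\,s\log(ep/s)}\to\infty. \tag{3.8}$$

For sufficiency, let $\eta$ decrease slowly with $n$. When $r=2$ and $p$ is fixed, the threshold is $\sigma\asymp n^{-3/4}(\log n)^{-1/4}$, whereas $\rho=n^{-2/3}$.

## 4. Concluding Remarks

In the Gaussian design studied here, the rate suggested by Fisher information for the noise index holds, up to logarithms, for $\rho\le\sigma\le n^{-1/3}$. No method extends it to $\sigma\ll\rho$. If $k$ is polynomially smaller than $n\rho$, consistent estimation remains possible over a further polynomial range of noise levels, whose end is given by (3.8).

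Several questions remain open. We have not proved an upper bound for $\sigma>n^{-1/3}$ or for non-Gaussian designs. For $\beta_3$ itself, we obtain the exact order only when $\sigma\le\rho n^{-\iota}$ and $\beta_3\perp\beta_1$. Condition (C4) excludes the case $\beta_3=\beta_1$ used in the simulations of Lin et al. (2023), where roughness of the frontier can imitate heteroscedasticity. Finally, Steps I and III search over large nets, so we make no claim of computational efficiency.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Take $i=1$, put $\varsigma=\sqrt{v_1}\le3$, and write $J(q)=\int(q'')^2/q$. By the Cauchy–Schwarz inequality, conditioning on further variables can only increase the expected integral in the proposition.

Let $p_0(y)=2\varphi(y)1\{y\le0\}$ and $p_\varsigma=p_0*\varphi_\varsigma$. Since $\varphi'(0)=0$,

$$p_\varsigma''=-\sqrt{2/\pi}\,\varphi_\varsigma'+\{(y^2-1)p_0\}*\varphi_\varsigma.$$

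Let $\lambda$ be a finite measure and $q=\lambda*p_\varsigma$. Applying Cauchy–Schwarz to the second term, with $E(Z^2-1)^2=2$, gives

$$J(q)\le4\lambda(\mathbb R)+2\int(\lambda*\varphi_\varsigma')^2/q. \tag{A.1}$$

Restricting $|Z|$ to $[x,x+\varsigma]$ in the convolution gives

$$p_\varsigma(\varsigma z-x)\ge2\varphi(4)\varphi(|z|+1)\ge ce^{-3z^2/4},\qquad z\in\mathbb R,\ 0\le x\le1. \tag{A.2}$$

If we condition on $f_1$, then $\lambda$ is a point mass, and (A.1)–(A.2) give the bound $C\sigma^{-3}$. This settles the case $\sigma\ge\rho$. Assume from now on that $\sigma<\rho$.

*Reduction to two parameters.* Let $m$ be the integer nearest to $U_1/h$. Put

$$z_j=U_j/h-m,\qquad x_j=z_j-z_1,\qquad \chi_j=\chi(z_j),\qquad \mathcal W=\{j\ge2:|z_j|<1\}.$$

Condition on $\varepsilon_2,\dots,\varepsilon_n$ and on all coefficient pairs except the $m$th. Write $\vartheta=\vartheta_m$ and $t=\theta_m+\vartheta z_1$. The prior density of $(t,\vartheta)$ is $c_*\omega^4$, where $c_*$ is a constant and

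$$\omega(t,\vartheta)=\{1-(t-\vartheta z_1)^2-\vartheta^2\}_+$$

is Lipschitz with an absolute constant. On its support, $|\vartheta|\le1$, $|t|\le2$ and $|t+\vartheta x_j|\le2$ for $j\in\mathcal W$.

Observations outside $\mathcal W\cup\{1\}$ are now independent of the rest and can be dropped. After known terms are subtracted, the remaining data are

$$y_1=at-|Z_1|+\varsigma\varepsilon_1,\qquad y_j=a\chi_j(t+\vartheta x_j)-|Z_j|,\quad j\in\mathcal W.$$

Put $\zeta_j=2a\chi_j-y_j\ge0$. Let $E_0$ refer to the reference law under which the $\zeta_j$ are independent half-normal variables, independent of the design. Given $(t,\vartheta)$, the likelihood ratio of $(y_j)_{j\in\mathcal W}$ to this law is $\Lambda1_{\mathcal K}$, where

$$\Lambda=\prod_{j\in\mathcal W}\frac{\varphi\{\zeta_j-a\chi_j(2-t-\vartheta x_j)\}}{\varphi(\zeta_j)},\qquad \mathcal K=\{(t,\vartheta):t+\vartheta x_j\ge t_j\text{ for all }j\in\mathcal W\},$$

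and $t_j=2-\zeta_j/(a\chi_j)$. On the support of the prior,

$$|\log\Lambda|+\|\nabla\log\Lambda\|\le CS,\qquad S=a\sum_{j\in\mathcal W}(1+\zeta_j).$$

Define

$$\nu(t)=\int c_*\omega^4\Lambda1_{\mathcal K}\,d\vartheta,\qquad F(t)=\int_t^\infty\nu,\qquad q(y)=\int\nu(t)p_\varsigma(y-at)\,dt.$$

The joint density of the data is the reference density times $q(y_1)$. It therefore suffices to bound $E_0J(q)$, where $E_0$ also averages over the design. Note that $E_0\int\nu=1$.

*A pointwise bound on $\nu'$.* Suppose that $(t,\vartheta)\in\mathcal K$. Since $|x_j|\le2$, the triangle

$$\{(t+x,\vartheta+x'):2|x'|\le x\le c\,\omega(t,\vartheta)\}$$

lies in $\mathcal K$. For small $c$, we have $\omega\ge\omega(t,\vartheta)/2$ on this triangle. Hence

$$F(t)\ge ce^{-CS}\omega(t,\vartheta)^6\qquad\text{for all }(t,\vartheta)\in\mathcal K. \tag{A.3}$$

Almost surely all $x_j$ are nonzero. The section of $\mathcal K$ at $t$ is then an interval with piecewise linear endpoints, so $\nu$ is Lipschitz.

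Differentiating the integrand of $\nu$ gives a term bounded by $Ce^{CS}\omega^3$. An endpoint on the $j$th constraint moves at speed $1/|x_j|$. It contributes only if it lies in the support of $\omega$. This requires $|t-t_j|\le|x_j|$ and $j\in\mathcal T=\{j\in\mathcal W:\zeta_j\le4a\}$. By (A.3), almost everywhere,

$$|\nu'(t)|\le Ce^{CS}F(t)^{1/2}\Gamma(t),\qquad \Gamma(t)=1\{|t|\le2\}+\sum_{j\in\mathcal T}\frac{1\{|t-t_j|\le|x_j|\}}{|x_j|}. \tag{A.4}$$

*Smoothing by the noise.* Since $4a\le1$, (A.2) gives

$$q(y)\ge cF(t)\exp\{-3(y-at)^2/(4\varsigma^2)\}\qquad\text{for all }y\text{ and }|t|\le2.$$

Put $\epsilon=\varsigma/a$. Integration by parts and (A.4) yield

$$q(y)^{-1/2}\Big|\int\nu(t)\varphi_\varsigma'(y-at)\,dt\Big|=\frac{|\int\nu'(t)\varphi_\varsigma(y-at)\,dt|}{a\,q(y)^{1/2}}\le Ce^{CS}a^{-2}(\Gamma*\varphi_{2\epsilon})(y/a).$$

The $j$th summand of $\Gamma$ has $L^1$ norm $2$ and squared $L^2$ norm $2/|x_j|$. By Young's inequality, its convolution with $\varphi_{2\epsilon}$ has squared $L^2$ norm at most $C/(|x_j|+\epsilon)$. Thus (A.1) gives

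$$J(q)\le4\int\nu+Ca^{-3}e^{CS}(1+|\mathcal T|)\Big\{1+\sum_{j\in\mathcal T}\frac1{|x_j|+\epsilon}\Big\}.$$

*Averaging.* We have $e^{CS}(1+|\mathcal T|)\le\prod_{j\ge2}B_j$, where

$$B_j=\exp\big[1\{j\in\mathcal W\}\,Ca(1+\zeta_j)+1\{j\in\mathcal T\}\big].$$

Given $U_1$, the pairs $(x_j,\zeta_j)$ are independent under the reference law, and $x_j$ has density at most $h$. Consequently,

$$E_0(B_j\mid U_1)\le1+Cah,\qquad E_0\Big(\frac{B_j1\{j\in\mathcal T\}}{|x_j|+\epsilon}\,\Big|\,U_1\Big)\le Cah\log(2+1/\epsilon).$$

Since $nah\le1$, we obtain $E_0J(q)\le C\rho^{-3}\log(2+\rho/\sigma)$. ∎

### A.2 Proof of Theorem 1

We use Lemma 4.10 of Massart (2007). For $1\le j\le m/4$, an $m$-element set has a family of $j$-element subsets with pairwise symmetric differences larger than $j/2$ and log-cardinality at least $cj\log(m/j)$.

Apply this to $\{3,\dots,p\}$ with $j=s-1$. If the family has fewer than four members, replace it by four disjoint sets. We obtain a family $\mathcal A$ with $|\mathcal A|\ge4$ and $\log|\mathcal A|\ge ck$. For $\delta\le1/2$ and $A$ uniform on $\mathcal A$, let

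$$\beta_3=\sqrt{1-\delta^2}\,e_2+\frac{\delta}{\sqrt{s-1}}\sum_{j\in A}e_j.$$

These vectors have distinct supports, are more than $\delta/\sqrt2$ apart, and equal their $\gamma$. Draw $f_1$ from (3.7), and choose the other components as in the stated submodel.

Let $V_i=\delta(s-1)^{-1/2}\sum_{j\in A}X_{ij}$, and let $\mathcal X$ denote the first two columns of the design. Then $\mathbf V\sim N(0,\delta^2I_n)$, independently of $\mathcal X$. The responses depend on $A$ and the other columns only through $\mathbf V$. Since $A$ is independent of the design,

$$I(A;\text{data})\le I(\mathbf V;\mathbf Y\mid\mathcal X).$$

Given $(\mathcal X,\mathbf V)$, the density of $\mathbf Y$ is the $Q$ of Proposition 1, with $U_i=X_{i1}$ and $v_i=\sigma^2f_3^2(\sqrt{1-\delta^2}X_{i2}+V_i)$. The heat equation gives

$$|\partial Q/\partial V_i|\le3\sigma^2|\partial^2Q/\partial y_i^2|.$$

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that, for positive smooth $G$,

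$$E\Big[G(\mathbf V)\log\frac{G(\mathbf V)}{EG(\mathbf V)}\Big]\le\frac{\delta^2}2E\frac{\|\nabla G(\mathbf V)\|^2}{G(\mathbf V)}.$$

Apply it to $\mathbf V\mapsto Q(y)$ and integrate over $y$ and $\mathcal X$. Since the $v_i$ are independent of the $U_i$, Proposition 1 yields $I(\mathbf V;\mathbf Y\mid\mathcal X)\le C\delta^2N$.

Choose $\delta=c\delta_n$ so that this is at most $\frac14\log|\mathcal A|$. By Fano's inequality, every estimator of $A$ errs with probability at least $1-1/4-\log2/\log4=1/4$. Both parts follow. ∎

### A.3 Lemmas for the upper bounds

Theorems 2 and 3 are trivial if $k>N$, so assume $k\le N$. Since $N\le Cn\sigma$, we then have

$$k\le Cn\sigma,\qquad \tau\le2n^{-1/3},\qquad \log(2+\rho/\sigma)\le C\ell. \tag{A.5}$$

We write "w.o.p." for probability $1-O(n^{-10})$, and $\tilde O$ for a bound up to a factor $C\ell^C$. All bounds are uniform over $\mathcal P_\sigma$. Each step is analysed conditionally on the success of the earlier ones. For a function of $X$, $\|\cdot\|_q$ is its $L^q$ norm under the law of $X$. Put

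$$W=X^\top\beta_3,\qquad g=f_3^2,\qquad e=f_1-\hat f,\qquad \Delta=\beta_1-b.$$

Replacing $(f_1,\beta_1)$ by $(f_1(-\,\cdot),-\beta_1)$ changes neither the model nor $\gamma$. We may therefore take $b_0^\top\beta_1\ge0$.

**Lemma 1.** *W.o.p., $\|b_0-\beta_1\|\le C\tau\ell$.*

*Proof.* The usual entropy bound for smooth functions, applied on unit intervals, gives $\log|\mathcal M_1|\le C\ell(\tau^{-1/r}+k)\le Cn\tau\ell$. W.o.p., all $|\varepsilon_i|\le\ell$, and a fixed $m_0\in\mathcal M_1$ is within $2\tau$ of the frontier at all sample points. Then $m_0$ is feasible.

For $m\in\mathcal M_1$, put $t_m(x)=f_1(x^\top\beta_1)-m(x)$. We have $P(|Z|\ge x)\le e^{-x/2}$ for $x\ge0$. Given the $X_i$ and $\varepsilon_i$, the function $m$ is therefore feasible with probability at most

$$\exp\Big[-c\sum_i\{t_m(X_i)-C\tau\ell\}_+\Big].$$

By a union bound, w.o.p. every feasible $m$ has $\sum_it_m(X_i)_+\le Cn\tau\ell$. Comparison with $m_0$ shows that the minimiser has $\sum_it_m(X_i)\ge-2n\tau$. It thus satisfies $\sum_i|t_m(X_i)|\le Cn\tau\ell$. The lower-tail Chernoff bound and another union bound give $E\min\{|t_m(X)|,1\}\le C\tau\ell$ for the minimiser.

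Given $X^\top b_0$, the value $m(X)$ is constant, while $f_1(X^\top\beta_1)$ has density at most $L/\|\Pi_{b_0}\beta_1\|$ by (C2). Hence the last expectation is at least $c\|\Pi_{b_0}\beta_1\|\ge c\|b_0-\beta_1\|$. ∎

**Lemma 2.** *Suppose that $4L\{\rho+(\sigma+\|\Delta\|)\ell\}\le H\le1$ in Step II. Call a bin good if $|e|+h|e'|\le C_0H$ throughout it. For a suitable $C_0=C_0(r)\ge1$, each bin is good with probability at least $1-2r\exp(-cH/\rho)-O(n^{-10})$.*

*Proof.* Let $P_0$ be the Taylor polynomial of $f_1$ of degree $r-1$ on the bin. W.o.p., $Y_i-P_0(U_i)$ is within $H/4$ of $-F_2(X_i)|Z_i|$ for all points in the bin. A given cell lacks a point with $F_2(X_i)|Z_i|\le H/2$ with probability at most $\exp(-cnhH)\le\exp(-cH/\rho)$. Outside these events, $P_0$ satisfies (2.3).

Let $P$ be any solution of (2.3). In each cell, $P-P_0\le2H$ at the maximising point for $P$, and $P-P_0\ge-2H$ at the maximising point for $P_0$. So $|P-P_0|\le2H$ somewhere in each cell. Alternate cells supply $r$ such points, separated by at least $h/(2r)$. Lagrange interpolation and the Taylor remainder give the claim. ∎

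Thus the first run of Step II has $\sup_{[-2,2]}|e|\le C_0\tau\ell^3=o(T)$ w.o.p.

In Step III, the regression function is within $CT$ of $F_2$ in $L^2$ on $\{|X^\top b_0|\le2\}$. The excess squared loss of each candidate is bounded by $C\ell^2$, and its variance is at most $C\ell^2$ times its mean. Also $\log|\mathcal M_2|\le C\ell(n^{1/3}+k)$. Bernstein's inequality and a union bound give, w.o.p., squared error $\tilde O(n^{-2/3}+k/n)$ on that set. By (A.5), whenever $\|b-b_0\|=\tilde O(\tau)$,

$$\delta_F:=\big\|(\hat F_2-F_2)1\{|X^\top b|\le1\}\big\|_2=\tilde O\big(\sqrt{k/(n\tau)}\big). \tag{A.6}$$

**Lemma 3.** *Let $\Psi$ be a test function determined by earlier folds. Put $\bar\Psi(u,y)=\int_{-\infty}^y\Psi(u,z)\,dz$ and $t=f_1(X^\top\beta_1)-\hat f(U)$.*

*(a) We have*

$$E(\xi\mid X)=\frac{\hat F_2(X)}{F_2(X)}E\{\Psi(U,t+\sigma f_3(W)\varepsilon)\mid X\}+O\Big(\int|\bar\Psi(U,y)|\,dy\Big).$$

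*(b) Let $\mathcal V=\iint(\partial_y\Psi)^2\,du\,dy$ and $B=\sup|\partial_y\Psi|$. With probability at least $1-e^{-x}$,*

$$\|\hat G(\Psi)-E\hat G(\Psi)\|_*\le C\big\{\sqrt{\mathcal V(k+x)/n}+B(k+x)/n\big\}.$$

*Proof.* Let $q$ be the density of $F_2(X)|Z|$ given $X$. Then $q(0)=\sqrt{2/\pi}/F_2(X)$, $q'(0)=0$ and $|q''|\le C$. Two integrations by parts give

$$\int_0^\infty\partial_y\Psi(u,y-z)q(z)\,dz=q(0)\Psi(u,y)+\int_0^\infty\bar\Psi(u,y-z)q''(z)\,dz,$$

which proves (a).

The conditional density of $R$ is bounded, so $E(\xi^2\mid X)\le C\int\{\partial_y\Psi(U,y)\}^2dy$. Since $\Pi_bX$ is independent of $U$, every unit vector $v$ satisfies

$$E|\xi v^\top\Pi_bX|^j\le C\mathcal V(CB)^{j-2}j!,\qquad j\ge2.$$

Apply Bernstein's inequality on $1/2$-nets of the unit spheres with supports of size $4s$. These nets have at most $e^{Ck}$ points in total. ∎

**Lemma 4.** *W.o.p., $\|b_1-\beta_1\|=\tilde O(\sqrt{k\tau/n})$.*

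*Proof.* Take $b=b_0$ and $\Psi=\Psi_1$. On $\{|U|\le1\}$, we have $|t+\sigma f_3(W)\varepsilon|\le T/2$ except with probability $O(e^{-\ell^2/2})$. By Lemma 3(a), $E(\xi\mid X)$ differs from $1\{|U|\le1\}t$ by $O(T\delta_F+T^3)$ in $L^2$. Gaussian integration by parts, conditionally on $U$, gives

$$E[1\{|U|\le1\}\,t\,\Pi_bX]=\kappa\,\Pi_b\beta_1,\qquad \kappa=E[1\{|U|\le1\}f_1'(X^\top\beta_1)].$$

Here $|\kappa|\ge c$ and $\kappa=\int_{-1}^1f_1'\varphi+O(\|\Delta\|)=\hat\kappa+O(T)$. Also $\Pi_b\beta_1=\Delta+O(\|\Delta\|^2)$.

In Lemma 3(b), $\mathcal V\le CT$ and $B\le C$. Hence, w.o.p.,

$$\|b_0+\hat G(\Psi_1)/\hat\kappa-\beta_1\|_*=\tilde O\big(\sqrt{k\tau/n}+k/n+\tau\delta_F+\tau^2\big).$$

By (A.5) and (A.6), this is $\tilde O(\sqrt{k\tau/n})$. Passing to $b_1$ at most doubles the error, and $\|\cdot\|_*=\|\cdot\|$ on $4s$-sparse vectors. ∎

In the same way, for any $A>0$,

$$\|\mathcal S(x)-\gamma\|\le4\|x-A\gamma\|_*/A. \tag{A.7}$$

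From now on $b=b_1$. Since $\sqrt{k\tau/n}=\tilde O(\sigma\delta_n)$, Lemma 4 gives $\|\Delta\|=o(\delta_n)$. Write $\beta_3=\beta_1\cos\phi+\gamma\sin\phi$, where $\sin\phi\ge1/L$. Then

$$\|\Pi_b\beta_3-\gamma\sin\phi\|=o(\delta_n). \tag{A.8}$$

Finally, $E\{g'(W)\mid U=u\}\ge c$ for $|u|\le1$. This holds because $g'\ge0$, $g'\ge2/L^2$ on $[-1,1]$, and $P(|W|\le1\mid U=u)\ge1/3$.

### A.4 Proof of Theorem 2

Apply Lemma 3(a) to $\Psi_2$, and use $|t-e(U)|\le L|X^\top\Delta|$. We obtain

$$E(\xi\mid X)=1\{|U|\le1\}\{e(U)^2+\sigma^2g(W)\}+\mathcal R, \tag{A.9}$$

where

$$\|\mathcal R\|_2\le C(T\|\Delta\|+T^2\delta_F+T^4)=\tilde O\big(\sqrt{k\tau^3/n}\big)=\tilde O(\sigma^2\delta_n).$$

The term $e(U)^2$ can be much larger than $\sigma^2$, but it is independent of $\Pi_bX$. Gaussian integration by parts therefore gives

$$\big\|E\hat G(\Psi_2)-\sigma^2E[1\{|U|\le1\}g'(W)]\,\Pi_b\beta_3\big\|\le\|\mathcal R\|_2.$$

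Lemma 3(b), with $\mathcal V\le CT^3$ and $B\le CT$, bounds the stochastic error by $\tilde O(\sigma^2\delta_n)$. By (A.7) and (A.8), $\|\tilde\gamma-\gamma\|=\tilde O(\delta_n)$ w.o.p.

Now consider (2.5). The variables $U$ and $V$ are independent standard normal, and the weights multiplying $\xi$ are bounded. Each average thus has standard deviation $O(\sqrt{T^3/n})$. The term $e(U)^2$ in (A.9) contributes nothing to the means, because $\int w_2=\int w_2'=0$.

Replacing $W$ by $U\cos\phi+V\sin\phi$ changes the means by $\tilde O(\sigma^2\delta_n)$. Integration by parts and Chebyshev's inequality then show that, with probability tending to one,

$$(\hat a_1,\hat a_2)=\sigma^2\kappa_3(\cos\phi,\sin\phi)+\tilde O(\sigma^2\delta_n),$$

where

$$\kappa_3=\iint g'(u\cos\phi+v\sin\phi)w_1(u)w_2(v)\,du\,dv\ge\frac2{L^2}-\frac{\|w_1\|_\infty L^2}{D\sin\phi}\ge\frac1{L^2}.$$

Here we used $g'\ge0$ and $\int g'\le L^2$. Normalising $\hat a_1b+\hat a_2\tilde\gamma$ completes the proof. ∎

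### A.5 Proof of Theorem 3

Constants may now depend on $\iota$ and $M$, except $c_1,C_1,c_2,C_2$, which depend on neither. We have $\tau\asymp\rho$ and $N\asymp n\sigma^4\ell/\rho^3$. Since $k\le N$,

$$\sqrt{k\rho/n}\le C\rho n^{-2\iota}\sqrt\ell,\qquad(\sigma+\|\Delta\|)\ell=o(d_-),\qquad nd_-\to\infty,\qquad n/\mu\asymp\rho^{-2}. \tag{A.10}$$

Lemma 2 applies to the new fit when $M\ge8L$. Let $\mathcal E$ be the union of its bad bins. Its length satisfies $E|\mathcal E|\le8r\exp(-cM)+o(1)$, with $c$ as in that lemma.

Condition on the new fit, and let $E_a$ denote expectation over the anchor fold. Write $\Psi=\Psi_3=\sum_j\Psi^{(j)}$, with $\Psi^{(j)}=0$ for non-anchors. The pair $(U_j,R_j)$ has a bounded density. Hence, for all $(u,y)$ and $m=0,1,2$,

$$E_a\sum_j|\partial_y^m\Psi^{(j)}(u,y)|\le\frac{Cn}\mu\int_{d_-}^{d_+}x^{1-m}\,dx. \tag{A.11}$$

The three bounds are $Cd_+^2/\rho^2$, $Cd_+/\rho^2$ and $C\ell/\rho^2$. Put $\epsilon_n=\{k\ell/(n\rho)\}^{1/2}$.

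*Stochastic error.* An observation is an anchor with probability $O(\rho)$. Each anchor has

$$\iint(\partial_y\Psi^{(j)})^2\,du\,dy\le C\mu^{-1}\log(d_+/d_-).$$

The summands are independent and supported on $|y|\le C\rho$. With (A.11), this gives

$$E_a\mathcal V\le Cn\rho\ell/\mu+C\rho(d_+/\rho^2)^2\le C\ell/\rho.$$

The number of anchors in a bin is binomial with bounded mean, so w.o.p. every bin has at most $C\ell$ anchors. Since $d_+/\mu\le h$, it follows that $B\le C\ell/d_-$. Lemma 3(b) and (A.10) yield

$$\|\hat G(\Psi)-E\hat G(\Psi)\|_*=O_P(\epsilon_n), \tag{A.12}$$

where $E$ averages over the final fold only.

*Bias.* Let $\mathcal H(u,w)=E_\varepsilon\Psi\{u,e(u)+\sigma f_3(w)\varepsilon\}$ and $\mathcal R=E(\xi\mid X)-\mathcal H(U,W)$. We have $E_a\int|\bar\Psi(u,y)|\,dy\le Cn\rho d_+^3/\mu$. Lemma 3(a), (A.6), Lemma 4 and (A.11) give

$$E_a\|\mathcal R\|_1\le C\Big(\frac{d_+\|\Delta\|}{\rho^2}+\frac{d_+^2\delta_F}{\rho^2}+\frac{d_+^3}\rho\Big)=\tilde O(n^{-\iota/4}\epsilon_n).$$

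Also $|\mathcal R|\le Cn^2$. Truncating each unit projection of $X$ at $\ell$ gives

$$\|E(\mathcal R\,\Pi_bX)\|\le\ell\|\mathcal R\|_1+O(n^{-10})=o_P(\epsilon_n).$$

Gaussian integration by parts and the heat equation give the exact identity

$$E\{\mathcal H(U,W)\Pi_bX\}=\tfrac12\sigma^2A\,\Pi_b\beta_3,\qquad A=E\big[g'(W)\,\partial_y^2\Psi\{U,e(U)+\sigma f_3(W)\varepsilon\}\big]. \tag{A.13}$$

*Signal.* It remains to bound $A$ from below. Write $A=\sum_jA_j$, with one term for each $\Psi^{(j)}$. Fix $X,\varepsilon,X_j,\varepsilon_j$ such that $|U|\le1$ and $d=d_j(U)\in[d_-,d_+]$. Put

$$y=e(U)+\sigma f_3(W)\varepsilon,\qquad y_j=f_1(X_j^\top\beta_1)-\hat f(U_j)+\sigma f_3(X_j^\top\beta_3)\varepsilon_j.$$

The conditional density of $R_j$ is

$$q_j(x)=\lambda_j\exp\Big\{-\frac{(x-y_j)^2}{2F_2(X_j)^2}\Big\}1\{x\le y_j\},\qquad\lambda_j=\frac{\sqrt{2/\pi}}{F_2(X_j)}.$$

Averaging $\partial_y^2\Psi^{(j)}(U,y)$ over $Z_j$ gives

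$$I_j=-\int_{|x|\le M_1\rho}d^{-2}K_1''\Big(\frac{y-x}d\Big)q_j(x)\,dx.$$

The truncated density has total variation at most $2\lambda_j$. One integration by parts shows that $|I_j|\le C_1/d$ in every case.

Suppose now that $U$ and $U_j$ lie in the same good bin. Then $|e(U)|\le M_1\rho/4$ and $|e(U)-e(U_j)|\le d/4$. By (A.10), outside an event of probability $O(e^{-\ell^2/2})$, we have $|y-y_j|\le d/2$ and $|y|+d\le M_1\rho$. The truncation is then inactive, and

$$I_j=\frac{\lambda_j}d\Big\{K_1'\Big(\frac{y-y_j}d\Big)+O(d^2)\Big\}\ge\frac{c_1}d,$$

because $K_1'=1$ on $[-1/2,1/2]$.

Since $d_+/\mu=o(h)$, the two points share a bin except when $U$ lies in a set of length $o(1)$. Given $U\in[-1,1]$, the variable $d$ has density of order $1/\mu$ on $[d_-,d_+]$. Using $0\le g'\le2L^2$ and $E\{g'(W)\mid U\}\ge c$, we conclude that

$$E_aA\ge\frac n\mu\log\frac{d_+}{d_-}\,\{c_2-C_2|\mathcal E|-o(1)\}.$$

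By Markov's inequality, we can choose $M$ so that $C_2|\mathcal E|\le c_2/2$ with probability at least $1-\eta/2$ for large $n$. On that event, $E_aA\ge cn\ell/\mu$.

Furthermore, $|A_j|\le C/(\mu d_-)$, and $\sum_jE_a|A_j|\le Cn\ell/\mu$ by (A.11). Therefore

$$\frac{\operatorname{var}_a(A)}{(E_aA)^2}\le\frac C{nd_-\ell}\to0.$$

Hence $A\ge c\ell/\rho^2$ with probability at least $1-\eta/2-o(1)$.

Combining this with (A.7), (A.8), (A.12), (A.13) and the bias bound, we have, with probability at least $1-\eta-o(1)$,

$$\|\hat\gamma-\gamma\|\le\frac{C\epsilon_n}{\sigma^2\ell/\rho^2}+o(\delta_n)=C\Big(\frac{k\rho^3}{n\sigma^4\ell}\Big)^{1/2}+o(\delta_n)\le C\delta_n.\qquad∎$$
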